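# Fast Mixing for Submodular Point Processes: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what submodularity contributes to sampling from a discrete point process $\mu(S)\propto\exp(\beta f(S))$ on the subsets of an $n$-element set. Let $f$ be a modular function plus a sum of submodular or supermodular terms. Let $a$ bound the total marginal gain, and $R$ the total range, of the terms that involve any one element. We prove that the Gibbs sampler mixes in $O(n\log n)$ steps whenever $\beta\sqrt{aR}$ is below a universal constant. Nothing is assumed about the Hessian of $f$, the modular part, or the number of elements in a term. The condition is optimal up to the constant for every ratio $R/a$: above a larger constant, approximating the partition function is NP-hard. For terms that are neither submodular nor supermodular, hardness already occurs when $\beta R$ is a constant, however small $a$ is. The mixing bound follows from a general criterion for approximate tensorization of entropy. We apply it to submodular functions of given curvature, facility location, log determinants, and decomposable functions.

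**Keywords:** Discrete point processes, MCMC, fast mixing, submodular functions, self-bounding functions, tensorization of entropy

## 1. Introduction

A discrete point process on a finite set $V$, with $n:=|V|$, is a distribution
$$\mu(S)=\frac1Z\exp(\beta f(S)),\qquad S\subseteq V,\tag{1}$$
where $f$ is a set function and $\beta>0$. Write $\Delta_if(S):=f(S\cup\{i\})-f(S\setminus\{i\})$ for the marginal gain of $i$. The function $f$ is *submodular* if its marginal gains are nonincreasing in $S$, *supermodular* if they are nondecreasing, and *modular* if they are constant. Djolonga and Krause (2014) proposed the corresponding processes as models of diversity and of cooperation.

Rebeschini and Karbasi (2015) observed that submodularity, which is central in optimization, had no established role in inference. They proved that the Gibbs sampler is fast mixing when the Hessian $\Delta_i\Delta_jf$ has small absolute row sums. Their criterion comes from Dobrushin's uniqueness condition and applies to all set functions. Submodularity makes it easier to evaluate but does not enlarge its range.

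Several other criteria are now known. Gotovos, Hassani and Krause (2015) gave a mixing bound that is exponential in $\beta\zeta$, where $\zeta$ measures the global distance of $f$ from modularity, and a path coupling criterion for sums. Anari et al. (2024) obtained optimal relaxation time when the Hessian has small operator norm at every configuration. Chen et al. (2025) gave a one-sided spectral criterion, also imposed at every configuration. Barvinok (2024) considered sums of $1$-Lipschitz terms on at most $r$ elements each, with each element in at most $d$ terms. He proved that $Z$ has no complex zeros for $|\beta|\le 1/(3d\sqrt{r-1})$, which gives a quasi-polynomial algorithm for fixed $r$. Chen, Liu and Vigoda (2021) explain how zero-free regions lead to mixing bounds.

To compare these results, consider the saturated coverage function
$$f(S)=\sum_k\min\{|S\cap A_k|,q\},$$
where $|A_k|=r\ge 2q$ and each element lies in $d$ of the sets. At some configurations the Hessian has operator norm at least $r-q$, so bounds on its norm require $\beta=O(1/r)$. Barvinok's condition is $\beta=O(1/(d\sqrt r))$. We show that $\beta\le 1/(23d\sqrt q)$ suffices, for every $r$.

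This is an instance of a general law. Let $f$ be a modular function plus a sum of submodular or supermodular terms $\phi_k$, where $\phi_k(S)$ depends only on $S\cap A_k$. Put
$$a:=\max_{i\in V}\sum_{k}\max_S|\Delta_i\phi_k(S)|,\qquad R:=\max_{i\in V}\sum_{k:\,i\in A_k}(\max\phi_k-\min\phi_k).\tag{2}$$
Always $a\le R$, and the ratio can be arbitrarily large. We prove that the computational threshold lies at
$$\beta\asymp 1/\sqrt{aR}.$$
Without a sign condition on the Hessians of the terms, the threshold is at most of order $1/R$. In this sense submodularity improves the tractable range of $\beta$ by a factor of order $\sqrt{R/a}$.

Section 2 defines the sampler and states the general criterion, Theorem 1. Section 3 derives the square-root law, Theorem 2, and states the matching hardness result, Theorem 3. Section 4 contains examples, including a condition for submodular functions that come with no decomposition. Proofs are in Appendix A (theory) and Appendix B (applications).

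**Notation.** We identify subsets of $V$ with points $x=(x^i)_{i\in V}$ of $\mathbb S:=\{0,1\}^V$. We write $x^B:=(x^i)_{i\in B}$, and $x\oplus i$ for $x$ with coordinate $i$ flipped. For a distribution $\nu$, we write $\nu h$ for the mean of $h$, $\nu_B$ for the law of $x^B$, and $\nu(h\mid x^B)$ for conditional expectation. A *pinning* of $\nu$ is a conditional law $\nu(\cdot\mid x^B)$, with $B=\varnothing$ allowed. Relative entropy is $\mathrm{KL}(\rho\|\nu)$, and logarithms are natural.

## 2. Fast mixing Gibbs samplers for discrete point processes

Let $T^{[i]}$ be the kernel that resamples $x^i$ from its conditional law under $\mu$. Thus it includes $i$ with probability $1/(1+e^{-\beta\Delta_if(x)})$. One *sweep* of the random scan Gibbs sampler is
$$T_r:=\Big(\frac1n\sum_{i\in V}T^{[i]}\Big)^n.$$
For $0<\varepsilon<1$, let $\tau_r(\varepsilon)$ be the least $m$ such that $\|\rho T_r^m-\mu\|_{TV}\le\varepsilon$ for all initial distributions $\rho$.

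Our criterion concerns the correction that must be added to $f$ to make one element independent of all the others.

**Definition (Splitting).** Let $0\le a\le\ell$. An *$(a,\ell)$-splitting* of $f$ consists of real numbers $(\theta_i)_{i\in V}$, a finite family of sets $A_k\subseteq V$, and functions $D_{k,i}$ of $x^{A_k}$, one for each $k$ and each $i\in V$, such that:

- **(S1)** for each $i$, the function $f(x)+\sum_kD_{k,i}(x)-\theta_ix^i$ does not depend on $x^i$;
- **(S2)** for each $i$, $\ \sum_k\|D_{k,i}\|_\infty\le a$;
- **(S3)** for each $j\in V$ and $x\in\mathbb S$, $\ \sum_{k:\,j\in A_k}\sum_{i\in V}|D_{k,i}(x)|\le\ell$.

We write $\pi=\bigotimes_i\pi_i$ for the product distribution with $\pi_i(1)/\pi_i(0)=e^{\beta\theta_i}$.

The sum in (S3) is evaluated at a single configuration. Each difference $f(x)-f(x\oplus i)$ may be charged either to $x$ or to $x\oplus i$, and submodularity will give a good way to choose.

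**Theorem 1 (Fast mixing from a splitting).** *Suppose that $f$ has an $(a,\ell)$-splitting with*
$$\beta^2a\ell\le\frac1{500}.\tag{3}$$
*Then, for every distribution $\rho$ on $\mathbb S$,*
$$\mathrm{KL}(\rho\|\mu)\le6\sum_{i\in V}\mathrm{KL}(\rho\,\|\,\rho T^{[i]}).\tag{4}$$
*Consequently, for all $m\ge0$ and $0<\varepsilon<1$,*
$$\mathrm{KL}(\rho T_r^m\|\mu)\le e^{-m/6}\,\mathrm{KL}(\rho\|\mu),\qquad\tau_r(\varepsilon)\le13\log\frac{2n}\varepsilon.\tag{5}$$
*Moreover,*
$$\frac1n\sum_{i\in V}\big|\pi T_r^m(x^i=1)-\mu(x^i=1)\big|^2\le\frac{e^{-m/6}}{10}.\tag{6}$$

**Remark (On fast mixing).** Inequality (4) is known as approximate tensorization of entropy. The resulting bound of $O(n\log n)$ single-site updates has the best possible order, already for $f=0$. The sampler needs only the marginal gains of $f$ and never uses the splitting. The theorem concerns the random scan; we do not treat the systematic scan.

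**Remark (On probabilistic inference).** By (6), a number of sweeps independent of $n$ approximates the marginals in mean square. Under their Hessian condition, Rebeschini and Karbasi (2015) obtain such a bound for each marginal separately. Neither condition implies the other. Splittings are inherited by pinnings, so Theorem 1 and the reduction of Jerrum, Valiant and Vazirani (1986) also give a fully polynomial randomized approximation scheme for $Z$.

**Remark (On the proof).** We reveal coordinates in random order, following the martingale method of Lu and Yau (1993). Its error terms are covariances with functions of large sets of coordinates. We control them by a subadditivity inequality for the variance, of the type studied by Carlen, Lieb and Loss (2004) for entropy. The same martingale then returns this inequality with a better constant, which closes the argument for the variance.

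To pass to entropy, we show that subadditivity is stable under bounded local perturbations. That step combines the auxiliary variables of Edwards and Sokal (1988) with the localization and trickle-down ideas of Chen and Eldan (2022) and Anari, Koehler and Vuong (2024). Caputo, Chen and Parisi (2025) prove a related stability result for Shearer's inequality under pair interactions.

## 3. Condition for fast mixing and the role of submodularity

Throughout this section
$$f(S)=\sum_{i\in S}\theta_i+\sum_k\phi_k(S),\tag{7}$$
where $\phi_k(S)$ depends only on $S\cap A_k$, the $\theta_i$ are arbitrary, and $a,R$ are given by (2).

**Theorem 2 (Square-root law).** *Suppose that each $\phi_k$ in (7) is submodular or supermodular. Then $f$ has an $(a,2R)$-splitting. In particular, (4)–(6) hold whenever*
$$\beta^2aR\le\frac1{1000}.$$
*If each $\phi_k$ is submodular and nondecreasing, then $f$ has an $(a,R)$-splitting, and $\beta\sqrt{aR}\le1/23$ suffices.*

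Submodularity enters through the self-bounding property (Boucheron, Lugosi and Massart, 2000; Vondrák, 2010): at any configuration, the decreases caused by single flips add up to at most twice the range. The next theorem shows that both the product $aR$ and the sign condition are needed.

**Theorem 3 (Optimality).** *There is a universal constant $C$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $Z$ within a factor of $2$ on either of the following classes of functions (7).*

1. *All terms are submodular and nondecreasing, $\beta a\le\alpha$, and $\beta R\le\lambda$. Here $0<\alpha\le\lambda$ are any fixed numbers with $\alpha\lambda\ge C$.*
2. *The terms are arbitrary, $\beta a\le\alpha$, and $\beta R\le C$. Here $\alpha>0$ is any fixed number.*

*In both cases the sets $A_k$ may be taken of bounded size, so the terms can be given as tables.*

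By the first part, Theorem 2 is sharp up to its constant for every ratio $R/a$. By the second part, no positive bound on $\beta^2aR$ makes arbitrary terms tractable. We have not tried to optimize the constants.

## 4. Applications to log-submodular point processes

In each corollary, an arbitrary modular function may be added to $f$ without changing the condition.

### 4.1 Submodular functions and curvature

Let $f$ be any submodular function. Let $N_j$ consist of $j$ and all $i$ for which $\Delta_i\Delta_jf$ is not identically zero. If $f$ is nondecreasing and $f(\varnothing)=0$, its *curvature* $c(f)$ is the least $c\in[0,1]$ such that $\Delta_if(V)\ge(1-c)f(\{i\})$ for all $i$.

**Corollary 4.** *If $f$ is submodular and nondecreasing with $f(\varnothing)=0$, then Theorem 1 applies when*
$$\beta\,c(f)\sqrt{\max_if(\{i\})\cdot\max_jf(N_j)}\le\frac1{23}.$$

So a neighborhood enters through its value $f(N_j)$, and its cardinality plays no role.

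Gotovos, Hassani and Krause (2015) use the parameter
$$\zeta:=\max_{A,B\subseteq V}|f(A)+f(B)-f(A\cup B)-f(A\cap B)|.$$

**Corollary 5.** *If $f$ is submodular or supermodular, then Theorem 1 applies when*
$$\beta^2\zeta\max_i|\Delta_if(\varnothing)-\Delta_if(V)|\le\frac1{1000}.$$

For marginal gains of order one, this allows $\beta$ of order $\zeta^{-1/2}$. At that temperature, a bound exponential in $\beta\zeta$ is exponential in $\sqrt\zeta$.

### 4.2 Facility location

Let $L_{ki}\ge0$ be the value of facility $i$ to customer $k$. Suppose that each customer uses the $q$ best open facilities:
$$f(S):=\sum_k\ \max_{J\subseteq S,\ |J|\le q}\ \sum_{i\in J}L_{ki}.$$

**Corollary 6.** *Theorem 1 applies when $\ \beta\sqrt q\,\max_i\sum_kL_{ki}\le1/23$.*

For $q=1$, the condition of Rebeschini and Karbasi (2015) contains a sum over all competing facilities, and it deteriorates with the opening cost. Corollary 6 depends on neither.

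### 4.3 Log determinants

Suppose that $|A_k|\le r$ and that each element lies in at most $d$ of the sets $A_k$. Given vectors $v_{ki}\in\mathbb R^q$ of norm at most $1$, let
$$f(S):=\sum_k\log\det\Big(I+\sum_{i\in S\cap A_k}v_{ki}v_{ki}^{\mathsf T}\Big).$$

**Corollary 7.** *Theorem 1 applies when $\ \beta d\sqrt{q\log(1+r/q)}\le1/23$.*

### 4.4 Decomposable functions

Let $A_k$, $r$ and $d$ be as in Section 4.3, and let $f=\sum_k\phi_k$, where $\phi_k(S)$ depends only on $S\cap A_k$.

**Corollary 8.** *Theorem 1 applies in each of the following cases.*

1. *$\phi_k(S)=g_k(|S\cap A_k|)$, where $g_k$ is concave and nondecreasing, $g_k(0)=0$, $g_k(1)\le1$, and $\beta d\sqrt{\max_kg_k(r)}\le1/23$.*
2. *The $\phi_k$ are arbitrary functions with $|\Delta_i\phi_k|\le1$, and $\beta d\sqrt r\le1/23$.*

In the first case, the choices $g_k(t)=\sqrt t$, $\log(1+t)$ and $\min\{t,q\}$ allow $\beta d$ of order $r^{-1/4}$, $(\log r)^{-1/2}$ and $q^{-1/2}$, respectively. The second case is the regime of Barvinok (2024), up to the constant, for real terms and binary variables. There we obtain $O(\log n)$ sweeps with no dependence on $r$ or $d$.

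## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.
- N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. arXiv:2407.16104, 2024.
- A. Barvinok. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179, 2024.
- S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures Algorithms* 16, 2000.
- P. Caputo, Z. Chen, and D. Parisi. Factorizations of relative entropy using stochastic localization. arXiv:2503.19419, 2025.
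- E. Carlen, E. Lieb, and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 2004.
- X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. *FOCS*, 2025.
- Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- Z. Chen, K. Liu, and E. Vigoda. Spectral independence via stability and applications to Holant-type problems. arXiv:2106.03366, 2021.
- J. Djolonga and A. Krause. From MAP to marginals: variational inference in Bayesian submodular models. *NIPS*, 2014.
- R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 1988.
- A. Gotovos, S. H. Hassani, and A. Krause. Sampling from probabilistic submodular models. *NIPS*, 2015.
- R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.
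- M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.
- S. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156, 1993.
- P. Rebeschini and A. Karbasi. Fast mixing for discrete point processes. *COLT*, 2015.
- J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.

## Appendix A. Theory, proofs

### A.1 Subadditivity and its stability

In this subsection $\nu$ is a distribution whose support is a subcube of $\mathbb S$. The *load* of nonnegative weights $(w_B)_{B\subseteq V}$ is $\max_j\sum_{B\ni j}w_B$. Let $\kappa(\nu)$ be the least $\kappa\ge1$ such that
$$\sum_Bw_B\operatorname{Var}_{\nu'}\big(\nu'(h\mid x^B)\big)\le\kappa\operatorname{Var}_{\nu'}(h)\tag{8}$$
for every pinning $\nu'$ of $\nu$, every function $h$, and all weights of load at most $1$. Equivalently,
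$$\operatorname{Var}_{\nu'}\Big(\sum_Bw_Bh_B\Big)\le\kappa\sum_Bw_B\operatorname{Var}_{\nu'}(h_B)\tag{9}$$
for all such $\nu'$ and $w$, and all functions $h_B$ of $x^B$. Indeed, (8) bounds the norm of the map $h\mapsto(\sqrt{w_B}\,\nu'(h\mid x^B))_B$ on centered functions, and (9) bounds the norm of its adjoint.

We use three simple facts.

- We have $\kappa(\nu)\le n$, because $\sum_{B\ne\varnothing}w_B\le n$.
- Product distributions have $\kappa=1$. For the orthogonal Hoeffding decomposition $h=\sum_Jh_J$, the variance of $\nu(h\mid x^B)$ is $\sum_{\varnothing\ne J\subseteq B}\nu(h_J^2)$.
- The function $\kappa$ is continuous on strictly positive distributions. It is a maximum of continuous Rayleigh quotients over compact sets.

**Lemma 9 (Bounded local perturbations).** *Let $\psi_B$ be functions of $x^B$, and suppose that the ranges $\max\psi_B-\min\psi_B$ have load at most $L$. If $\tilde\nu\propto\nu\exp(\sum_B\psi_B)$, then*
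$$\frac1{\kappa(\tilde\nu)}\ge\frac1{\kappa(\nu)}-L.$$

*Proof.* Normalize so that $\min\psi_B=0$. Put $\nu_t\propto\nu\exp(t\sum_B\psi_B)$ and $\kappa_t:=\kappa(\nu_t)$. Fix $0<\delta\le t\le1$ with $\delta Ln<1$.

Let $\nu'$ be a pinning of $\nu_t$, and let $X\sim\nu'$. Take independent standard exponential variables $\xi_B$, independent of $X$, and define
$$\sigma:=\{B:\xi_B<\delta\psi_B(X)\},\qquad K:=\bigcup_{B\in\sigma}B,\qquad O:=(\sigma,X^K).$$
The joint probability of $(x,\sigma)$ is
$$\nu'(x)\,e^{-\delta\sum_B\psi_B(x)}\prod_{B\in\sigma}\big(e^{\delta\psi_B(x)}-1\big).$$
The last product depends only on $O$. Hence the law of $X$ given $O$ is a pinning of $\nu_{t-\delta}$.

Let $\bar K$ be the union of the sets $B$ with $\xi_B<\delta\max\psi_B$. It is independent of $X$, and $\mathbf P(j\in\bar K)\le\delta L$ for each $j$. Since $O$ is a function of $(\xi,X^{\bar K})$, inequality (8) gives, for every $h$,
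$$\operatorname{Var}\mathbf E[h(X)\mid O]\le\sum_W\mathbf P(\bar K=W)\operatorname{Var}_{\nu'}\big(\nu'(h\mid x^W)\big)\le\delta L\kappa_t\operatorname{Var}_{\nu'}(h).$$
Take $h=\sum_Bw_Bh_B$ as in (9). By the law of total variance, and (9) applied conditionally on $O$,
$$(1-\delta L\kappa_t)\operatorname{Var}_{\nu'}(h)\le\mathbf E\operatorname{Var}(h\mid O)\le\kappa_{t-\delta}\sum_Bw_B\operatorname{Var}_{\nu'}(h_B).$$
Thus $\kappa_t\le\kappa_{t-\delta}/(1-\delta L\kappa_t)$, and so
$$\frac1{\kappa_t}\ge\frac1{\kappa_{t-\delta}}-\delta L\frac{\kappa_t}{\kappa_{t-\delta}}\ge\frac1{\kappa_{t-\delta}}-\frac{\delta L}{1-\delta Ln}.$$
Take $\delta=1/N$, sum over $t=\delta,2\delta,\dots,1$, and let $N\to\infty$. ∎

For distributions $\rho,\nu$, the triangular discrimination of their marginals on $B$ is
$$d_B(\rho,\nu):=\sum_z\frac{(\rho_B(z)-\nu_B(z))^2}{\rho_B(z)+\nu_B(z)},$$
with $0/0:=0$.

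**Lemma 10.** *If $\kappa(\nu)\le2$ and the weights $w_B$ have load at most $1$, then for every $\rho$,*
$$\sum_Bw_Bd_B(\rho,\nu)\le14\,\mathrm{KL}(\rho\|\nu).$$

*Proof.* Call the left side $\mathcal D$. Let $h_B:=(\rho_B-\nu_B)/(\rho_B+\nu_B)$, a function of $x^B$ with values in $[-1,1]$. Put $H:=\sum_Bw_Bh_B$ and $Q:=\sum_Bw_Bh_B^2$. Then
$$\rho H-\nu H=\mathcal D,\qquad\nu Q\le\mathcal D.$$

For $0\le s\le1/8$, let $\nu_s\propto\nu e^{sH}$. Lemma 9 with $L=1/4$ gives $\kappa(\nu_s)\le4$. By (9) and $h_B^4\le h_B^2$, both $\operatorname{Var}_{\nu_s}(H)$ and $\operatorname{Var}_{\nu_s}(Q)$ are at most $4\nu_sQ$. Therefore
$$\frac d{ds}\nu_sQ=\operatorname{Cov}_{\nu_s}(Q,H)\le4\nu_sQ.$$
It follows that $\nu_sQ\le\sqrt e\,\mathcal D$ and $\operatorname{Var}_{\nu_s}(H)\le4\sqrt e\,\mathcal D$.

Integrating the variance twice gives $\log\nu e^{(H-\nu H)/8}\le\sqrt e\,\mathcal D/32$. The variational formula for entropy now yields
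$$\mathcal D/8\le\mathrm{KL}(\rho\|\nu)+\sqrt e\,\mathcal D/32.$$
Finally, $32/(4-\sqrt e)<14$. ∎

### A.2 Estimates from a splitting

From here until the end of the proof of Theorem 1, we assume (3). Multiplying $f,\theta_i,D_{k,i},a,\ell$ by $\beta$, we may take $\beta=1$. Since $a\le\ell$,
$$a\ell\le\frac1{500},\qquad a\le0.045,\qquad e^{4a}\le1.2.\tag{10}$$
These hypotheses are preserved when $f$ is multiplied by a number in $[0,1]$, when a modular function is added, and when $f$ is restricted to a subcube.

Define
$$U_i:=\exp\Big(\sum_kD_{k,i}\Big)\in[e^{-a},e^a],\qquad\mu^{(i)}\propto U_i\,\mu.$$
By (S1), **under $\mu^{(i)}$ the coordinate $x^i$ has law $\pi_i$ and is independent of the other coordinates.**

**Lemma 11.** *Let $\nu$ have a subcube as its support, and suppose $\kappa(\nu)\le2$. For every function $h$ and every distribution $\rho$,*
$$\sum_i\operatorname{Cov}_\nu(h,U_i)^2\le2e^{2a}a\ell\operatorname{Var}_\nu(h),\tag{11}$$
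$$\sum_i(\rho U_i-\nu U_i)^2\le28e^{2a}a\ell\;\mathrm{KL}(\rho\|\nu).\tag{12}$$

*Proof.* For a nonempty set $\sigma$ of indices $k$, put
$$A_\sigma:=\bigcup_{k\in\sigma}A_k,\qquad u_{\sigma,i}:=\prod_{k\in\sigma}(e^{D_{k,i}}-1),\qquad b_{\sigma,i}:=\prod_{k\in\sigma}(e^{\|D_{k,i}\|_\infty}-1).$$
Then $U_i=1+\sum_\sigma u_{\sigma,i}$. The function $u_{\sigma,i}$ depends only on $x^{A_\sigma}$, and $|u_{\sigma,i}|\le b_{\sigma,i}$. By (S2),
$$\sum_\sigma b_{\sigma,i}\le e^a-1\le ae^a.\tag{13}$$
If $j\in A_\sigma$, then $\sigma$ contains an index $k$ with $j\in A_k$. Using $|e^y-1|\le|y|e^{|y|}$, (S2) and (S3), we obtain the pointwise bound
$$\sum_{\sigma:\,j\in A_\sigma}\sum_i|u_{\sigma,i}|\le\sum_{k:\,j\in A_k}\sum_i|e^{D_{k,i}}-1|\prod_{k'\ne k}e^{\|D_{k',i}\|_\infty}\le e^a\ell.\tag{14}$$

Let $v_\sigma:=\operatorname{Var}_\nu(\nu(h\mid x^{A_\sigma}))$. Then
$$\operatorname{Cov}_\nu(h,u_{\sigma,i})^2\le\nu(u_{\sigma,i}^2)\,v_\sigma\le b_{\sigma,i}\,\nu|u_{\sigma,i}|\,v_\sigma.$$
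By the Cauchy–Schwarz inequality in $\sigma$ and (13),
$$\sum_i\operatorname{Cov}_\nu(h,U_i)^2\le ae^a\sum_\sigma\Big(\sum_i\nu|u_{\sigma,i}|\Big)v_\sigma.$$
By (14), the weights in parentheses, placed on the sets $A_\sigma$, have load at most $e^a\ell$. So (8) gives (11).

For (12), Cauchy–Schwarz gives
$$(\rho u_{\sigma,i}-\nu u_{\sigma,i})^2\le b_{\sigma,i}\big(\rho|u_{\sigma,i}|+\nu|u_{\sigma,i}|\big)\,d_{A_\sigma}(\rho,\nu).$$
Sum in the same way. The weights now have load at most $2e^a\ell$, and Lemma 10 applies. ∎

Let $W_t\subseteq V$ contain each element independently with probability $t$. For any set function $\Gamma$ and $0<t<1$, differentiation gives
$$-\frac d{dt}\mathbf E\,\Gamma(W_t)=\frac1t\,\mathbf E\sum_{i\in W_t}\big[\Gamma(W_t\setminus i)-\Gamma(W_t)\big]=\frac1{1-t}\,\mathbf E\sum_{i\notin W_t}\big[\Gamma(W_t)-\Gamma(W_t\cup i)\big].\tag{15}$$

**Lemma 12.** *We have $\kappa(\mu)\le2$.*

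*Proof.* We show that $\kappa(\mu)\le2$ implies $\kappa(\mu)\le125/64<2$. This suffices: along the path of distributions proportional to $e^{sf}$, $0\le s\le1$, the function $\kappa$ is continuous and starts at $1$.

Assume $\kappa(\mu)\le2$. Every pinning satisfies the same hypotheses on its free coordinates, so it is enough to prove (9) for $\mu$ itself with constant $125/64$.

Let $\mathcal V_t(h):=\mathbf E\,\mu\operatorname{Var}_\mu(h\mid x^{W_t})$, which is nonincreasing in $t$, and let $\mathcal V:=\mathcal V_{1/10}$. The weights $\mathbf P(W_{1/10}=B)$ have load $1/10$. Hence (8) gives
$$\tfrac45\operatorname{Var}_\mu(h)\le\mathcal V(h)\le\operatorname{Var}_\mu(h).\tag{16}$$

For a family $g=(g_W)$, where $g_W$ is a function of $x^W$, define a seminorm by
$$\|g\|_i^2:=\int_{1/10}^1\mathbf E\Big[1_{i\in W_t}\,\mu\operatorname{Var}_\mu\big(g_{W_t}\mid x^{W_t\setminus i}\big)\Big]\frac{dt}t.$$
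Put $g_W:=\mu(h\mid x^W)$. By (15), the law of total variance, and $\mathcal V_1(h)=0$,
$$\mathcal V(h)=\sum_i\|g\|_i^2.$$

Now put $g^{(i)}_W:=\mu^{(i)}(h\mid x^W)$ and $\mathcal N_i(h):=\|g^{(i)}\|_i$. Each $\mathcal N_i$ is a seminorm in $h$. If $h$ does not depend on $x^i$, then neither does $g^{(i)}_W$, by the independence property of $\mu^{(i)}$. In that case $\mathcal N_i(h)=0$.

The difference between the two families is
$$g^{(i)}_W-g_W=\frac{\operatorname{Cov}_\mu(h,U_i\mid x^W)}{\mu(U_i\mid x^W)}.$$
Bound conditional variances by second moments, and apply (11) to the pinning $\mu(\cdot\mid x^W)$. With (10), this gives
$$\sum_i\|g^{(i)}-g\|_i^2\le2e^{4a}a\ell\int_{1/10}^1\mathcal V_t(h)\frac{dt}t\le\frac{2.4\log10}{500}\,\mathcal V(h)\le\frac{\mathcal V(h)}{81}.$$
By the triangle inequality, for every $h$,
$$\big(\tfrac89\big)^2\mathcal V(h)\le\sum_i\mathcal N_i(h)^2\le\big(\tfrac{10}9\big)^2\mathcal V(h).\tag{17}$$

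Finally, let $h=\sum_Bw_Bh_B$ with load at most $1$. Since $\mathcal N_i(h_B)=0$ for $i\notin B$,
$$\mathcal N_i(h)^2\le\Big(\sum_{B\ni i}w_B\mathcal N_i(h_B)\Big)^2\le\sum_Bw_B\mathcal N_i(h_B)^2.$$
Sum over $i$ and use (16) and (17). We obtain (9) with constant $\frac54(\frac{10}8)^2=\frac{125}{64}$. ∎

### A.3 From variance to entropy

The next lemma is the standard passage from covariance bounds under all external fields to entropic independence (Anari et al., 2022; Chen and Eldan, 2022).

**Lemma 13.** *For every pinning $\nu$ of $\mu$ and every $\rho$,*
$$\sum_i\mathrm{KL}(\rho_{\{i\}}\|\nu_{\{i\}})\le2\,\mathrm{KL}(\rho\|\nu).$$

*Proof.* We may assume that the right side is finite, and work on the free coordinates. For a vector $p$ in the open unit cube, let
$$I(p):=\sup_v\{v\cdot p-\log\nu e^{v\cdot x}\},\qquad J(p):=\sum_i\mathrm{KL}(\mathrm{Bernoulli}(p_i)\|\nu_{\{i\}}).$$
The Hessian of $I$ at $p$ is the inverse covariance matrix of the linear tilt of $\nu$ with mean $p$. Lemma 12 applies to that tilt. So (9), with weight $1$ on each singleton, bounds the covariance matrix by $2\operatorname{diag}(p_i(1-p_i))$.

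Hence $2I-J$ is convex. It vanishes together with its gradient at the mean of $\nu$, so $J\le2I$. If $p$ is the mean of $\rho$, then $I(p)\le\mathrm{KL}(\rho\|\nu)$ by the variational formula. Boundary values of $p$ follow by continuity. ∎

Write $\mathcal E_i(\rho):=\mathrm{KL}(\rho\|\rho T^{[i]})$. This is the $\rho$-average of the relative entropy between the laws of $x^i$ given $x^{V\setminus i}$ under $\rho$ and under $\mu$. For strictly positive $\rho$, also write
$$\Gamma(W):=\rho\,\mathrm{KL}\big(\rho(\cdot\mid x^W)\,\|\,\mu(\cdot\mid x^W)\big),\qquad\epsilon_{W,i}:=\log\frac{\rho(U_i\mid x^W)}{\mu(U_i\mid x^W)}.$$

**Lemma 14.** *If $\rho$ is strictly positive and $i\in W$, then*
$$\Gamma(W\setminus i)-\Gamma(W)\le2.4\,\mathcal E_i(\rho)+2.04\,\rho(\epsilon_{W,i}^2).$$

*Proof.* We first recall the argument of Holley and Stroock (1987). Let $P,Q$ be positive distributions, let $g$ take values in $[e^{-a},e^a]$, and put $P^g\propto gP$ and $Q^g\propto gQ$. Then
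$$(Pg)\,\mathrm{KL}(P^g\|Q^g)=\min_{c>0}\sum g\Big[P\log\frac P{cQ}-P+cQ\Big].$$
Each bracket is nonnegative, so
$$e^{-a}\,\mathrm{KL}(P\|Q)\le(Pg)\,\mathrm{KL}(P^g\|Q^g)\le e^a\,\mathrm{KL}(P\|Q).\tag{18}$$

Fix $z=x^{W\setminus i}$. Let $p$ and $q$ be the laws of $x^i$ given $z$ under $\rho$ and $\mu$. By the chain rule, $\Gamma(W\setminus i)-\Gamma(W)$ is the $\rho$-average of $\mathrm{KL}(p\|q)$. For $b\in\{0,1\}$, put $\epsilon(b):=\epsilon_{W,i}(z,b)$, and define distributions
$$p'(b)\propto p(b)e^{\epsilon(b)},\qquad\tilde p(b)\propto p(b)\,\rho(U_i\mid z,b).$$

*Step 1: bounding $\mathrm{KL}(p'\|q)$.* Tilting by $g(b)=\mu(U_i\mid z,b)$ sends $p'$ to $\tilde p$ and $q$ to $\pi_i$. By (18),
$$\mathrm{KL}(p'\|q)\le e^{2a}\,\mathrm{KL}(\tilde p\|\pi_i).$$
For $y=x^{V\setminus i}$ extending $z$, let $P_y,Q_y$ be the laws of $x^i$ given $y$ under $\rho,\mu$, and let $g_y:=U_i(y,\cdot)$. Then $Q_y^{g_y}=\pi_i$. Also, $\tilde p$ is the mixture of the distributions $P_y^{g_y}$ with weights $\rho(y\mid z)(P_yg_y)/\rho(U_i\mid z)$. Convexity and a second use of (18) give
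$$\mathrm{KL}(p'\|q)\le e^{4a}\sum_y\rho(y\mid z)\,\mathrm{KL}(P_y\|Q_y).\tag{19}$$

*Step 2: replacing $p'$ by $p$.* Write $p=p'(1+s)$ and $v:=\log(p'/q)$. Since $|\epsilon|\le2a$, we have $s\le e^{4a}-1<1$. For any $s<1$ and real $v$, maximizing over $v$ shows that
$$sv-(v-1+e^{-v})\le s+(1-s)\log(1-s)\le s^2.$$
The $p'$-mean of $v-1+e^{-v}$ is $\mathrm{KL}(p'\|q)$, and $\mathrm{KL}(p\|p')\le p'(s^2)$. Therefore
$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|q)+p'(sv)\le2\,\mathrm{KL}(p'\|q)+2p'(s^2).$$
Moreover,
$$p'(s^2)=p(e^\epsilon)\,p(e^{-\epsilon})-1=2p(0)p(1)\big[\cosh(\epsilon(1)-\epsilon(0))-1\big]\le\cosh(4a)\,p(\epsilon^2),$$
and $\cosh(4a)\le1.02$. Combine these bounds with (19) and average over $z$. ∎

**Proof of Theorem 1.** By continuity, it is enough to prove (4) for strictly positive $\rho$. Let $K(t):=\mathbf E\,\Gamma(W_t)$. This function is nonincreasing, with $K(0)=\mathrm{KL}(\rho\|\mu)$ and $K(1)=0$.

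By the last expression in (15) and Lemma 13, $-K'(t)\le2K(t)/(1-t)$. Hence
$$K(0)\le4K(1/2).\tag{20}$$

The logarithm is $e^a$-Lipschitz on $[e^{-a},e^a]$. By Lemma 12, we may apply (12) to each pinning $\mu(\cdot\mid x^W)$. We get
$$\sum_i\rho(\epsilon_{W,i}^2)\le28e^{4a}a\ell\,\Gamma(W)\le0.07\,\Gamma(W).$$
Put $\mathcal E:=\sum_i\mathcal E_i(\rho)$. The middle expression in (15) and Lemma 14 give
$$K(1/2)\le\int_{1/2}^1\big(2.4\,t\,\mathcal E+0.143\,K(t)\big)\frac{dt}t\le1.2\,\mathcal E+0.1\,K(1/2).$$
So $K(1/2)\le\frac43\mathcal E$, and (4) follows from (20).

The chain rule gives $\mathrm{KL}(\rho T^{[i]}\|\mu)=\mathrm{KL}(\rho\|\mu)-\mathcal E_i(\rho)$. By convexity and (4), one random update multiplies the relative entropy by at most $1-1/(6n)$. This proves the first bound in (5).

For the mixing time, note that the conditional law of $x^i$ under $\mu$ is proportional to $\pi_i/U_i$. It is therefore within a factor $e^{2a}$ of $\pi_i$. Conditioning on one coordinate at a time shows that $\mu\ge e^{-2an}\pi$.

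Run $m_1:=\lceil\log(2n/\varepsilon)\rceil$ sweeps and condition on the sequence of updated elements. With probability at least $1-\varepsilon/2$, every element is updated. For such a sequence, considering the last update of each element shows that the law of the state is at most $e^{2an}\pi$ pointwise. Its relative entropy with respect to $\mu$ is then at most $4an$.

After $m_2:=\lceil6\log(n/\varepsilon^2)\rceil$ more sweeps, Pinsker's inequality bounds its total variation distance from $\mu$ by $\sqrt{2a}\,\varepsilon\le\varepsilon/2$. Since $m_1+m_2\le13\log(2n/\varepsilon)$, the second bound in (5) follows.

Finally, $\mathrm{KL}(\pi\|\mu)\le2an$. By Pinsker's inequality and Lemma 13, the left side of (6) is at most $\mathrm{KL}(\pi T_r^m\|\mu)/n\le2ae^{-m/6}$, and $2a\le1/10$. ∎

### A.4 The square-root law and its optimality

**Proof of Theorem 2.** Let $\phi$ be submodular, and fix $S$, with indicator vector $x$. Let $P\subseteq S$ and $Q\subseteq V\setminus S$ be the sets of elements whose flip decreases $\phi$. Telescoping and submodularity give
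$$\sum_{i\in P}\big[\phi(S)-\phi(S\setminus i)\big]\le\phi(S)-\phi(S\setminus P),\qquad\sum_{i\in Q}\big[\phi(S)-\phi(S\cup i)\big]\le\phi(S)-\phi(S\cup Q).$$
Hence
$$\sum_i\big(\phi(x)-\phi(x\oplus i)\big)_+\le2(\max\phi-\min\phi).\tag{21}$$
If $\phi$ is nondecreasing, then $Q=\varnothing$ and the factor $2$ can be dropped.

Define
$$D_{k,i}(x):=\begin{cases}-\big(\phi_k(x)-\phi_k(x\oplus i)\big)_+&\text{if }\phi_k\text{ is submodular},\\ \ \ \big(\phi_k(x\oplus i)-\phi_k(x)\big)_+&\text{otherwise}.\end{cases}$$
Then $\phi_k+D_{k,i}$ is the minimum or the maximum of $\phi_k(x)$ and $\phi_k(x\oplus i)$. It does not depend on $x^i$, which gives (S1). Condition (S2) follows from the definition of $a$. Condition (S3) follows from (21), applied to $\phi_k$ or to $-\phi_k$. Lastly, $23^2>500$. ∎

**Proof of Theorem 3.** Take $\beta=1$. Maximum cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). Thus there is $\varepsilon_0>0$ such that it is NP-hard to approximate the maximum cut $M$ of a cubic graph, with $N$ vertices and edge set $E$, within an additive error $\varepsilon_0|E|$.

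*Construction.* Let $w\ge2$ be an even integer. Give each vertex $u$ its own block $V_u$ of $w^2$ elements, and put
$$y_u(S):=\frac{|S\cap V_u|-w^2/2}w.$$
Let $\psi(y):=\max\{-1,\min\{y,1\}\}$, and define
$$g(y,y'):=-\psi(y)\psi(y')-(|y|-1)_+-(|y'|-1)_+,\qquad f:=J\sum_{uv\in E}g(y_u,y_v).$$
The integer $J$ will be chosen independently of $w$.

*The partition function determines the cut.* Since $-\sum_{uv}s_us_v$ is multilinear, its maximum on $[-1,1]^N$ is attained at some $s^*\in\{-1,1\}^N$ and equals $2M-|E|$. Thus $f\le J(2M-|E|)$.

For a uniformly random $S$, let
$$p_0:=\inf_{w\text{ even}}\mathbf P\big(1\le y_u\le1+\varepsilon_0/2\big).$$
Each of these probabilities is positive, because the value $y_u=1$ is attained. They converge to a positive limit by the central limit theorem. So $p_0>0$.

With probability at least $p_0^N$, we have $s^*_uy_u\in[1,1+\varepsilon_0/2]$ for all $u$. On this event $f\ge J(2M-|E|-\varepsilon_0|E|)$. Therefore
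$$0\le J(2M-|E|)-\log(2^{-n}Z)\le J\varepsilon_0|E|+N\log(1/p_0).$$
Choose $J\ge\log(2/p_0)/\varepsilon_0$. Since $N\le|E|$, a factor-$2$ approximation of $Z$ determines $M$ within $\varepsilon_0|E|$. This holds for every fixed $w$.

*Part 1.* The derivative of $g(y,y')$ in $y$ equals $1$ for $y<-1$, equals $-\psi(y')$ for $|y|<1$, and equals $-1$ for $y>1$. It is nonincreasing in both variables, and $g$ is symmetric. Hence
$$\phi_{uv}:=J\big(g(y_u,y_v)+y_u+y_v\big)$$
is submodular and nondecreasing. Its marginal gains are at most $2J/w$, and its range is at most $4Jw$. The difference $f-\sum_{uv}\phi_{uv}$ is modular, and its constant part can be absorbed into one term. Each element lies in three terms, so
$$a\le6J/w,\qquad R\le12Jw.$$

Let $C:=(48J)^2$, and let $w$ be the least even integer with $w\ge6J/\alpha$. Then $a\le\alpha$. The assumptions give $\lambda\ge48J$ and $\lambda\ge C/\alpha$. Thus
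$$R\le72J^2/\alpha+24J\le\lambda.$$

*Part 2.* Use instead the terms $\phi_{uv}:=-J\psi(y_u)\psi(y_v)$, with no modular part. Both bounds on $Z$ remain valid. Now $a\le3J/w$ and $R\le6J\le C$, so any even $w\ge3J/\alpha$ will do. ∎

## Appendix B. Applications, proofs

**Proof of Corollary 4.** Put $\theta_i:=\Delta_if(V)$. Index the splitting by $k\in V$, with $A_k:=N_k$. Let
$$D_{i,i}(x):=-x^i\big(\Delta_if(x)-\theta_i\big),\qquad D_{k,i}:=0\quad(k\ne i).$$
The function $D_{i,i}$ depends only on $x^{N_i}$. The function in (S1) equals $f(S\setminus i)$, so (S1) holds. Write $c:=c(f)$. Since $0\le\Delta_if-\theta_i\le cf(\{i\})$, condition (S2) holds with $a=c\max_if(\{i\})$.

Let $\bar f(S):=f(S)-\sum_{i\in S}\theta_i$. It is submodular and nondecreasing, with $\bar f(\varnothing)=0$. The relation $j\in N_i$ is symmetric, so the sum in (S3) is
$$\sum_{i\in S\cap N_j}\Delta_i\bar f(S)\le\bar f(S\cap N_j)\le\bar f(N_j)\le f(N_j)-(1-c)\sum_{i\in N_j}f(\{i\})\le cf(N_j).$$
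Take $\ell=c\max_jf(N_j)$, which is at least $a$. ∎

**Proof of Corollary 5.** Changing the sign of $f$ preserves splittings, so assume that $f$ is submodular. Order $V$, and let $\theta_i$ be the marginal gain of $i$ over its predecessors. Put $\phi(S):=f(S)-f(\varnothing)-\sum_{i\in S}\theta_i$. Submodularity gives $\phi\ge0$, and $\phi(\varnothing)=\phi(V)=0$. Hence
$$\phi(S)\le\phi(S)+\phi(V\setminus S)\le\zeta.$$
Also $|\Delta_i\phi|\le\Delta_if(\varnothing)-\Delta_if(V)$. Apply Theorem 2 with the single term $\phi$. ∎

**Proof of Corollary 6.** With $A_{k,t}:=\{i:L_{ki}>t\}$, we have
$$f(S)=\sum_k\int_0^\infty\min\{q,|S\cap A_{k,t}|\}\,dt.$$
The integrands are piecewise constant in $t$, so this is a finite sum of nondecreasing submodular terms. For these terms, $a\le\max_i\sum_kL_{ki}$ and $R\le q\max_i\sum_kL_{ki}$. Apply Theorem 2. ∎

**Proof of Corollary 7.** Let $G_k(S)$ be the matrix inside the $k$-th determinant. For $i\in A_k\setminus S$, the marginal gain of this term is $\log(1+v_{ki}^{\mathsf T}G_k(S)^{-1}v_{ki})$. It lies in $[0,\log2]$ and is nonincreasing in $S$. By the arithmetic-geometric mean inequality for the eigenvalues, the range of the term is at most $q\log(1+r/q)$. So $a\le d$ and $R\le dq\log(1+r/q)$. Apply Theorem 2. ∎

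**Proof of Corollary 8.** In the first case the terms are submodular and nondecreasing, with $a\le d$ and $R\le d\max_kg_k(r)$. Theorem 2 applies. In the second case, the functions $D_{k,i}(x):=-(\phi_k(x)-\phi_k(x\oplus i))_+$ form a $(d,dr)$-splitting, and Theorem 1 applies. ∎
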